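# A Minor Theorem and Local Tests for Polynomials of Constant Degree Modulo Composites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial over $\mathbb Z_m$, together with an accepting set, computes a Boolean function. For every fixed modulus and degree, we prove that these functions are well-quasi-ordered by projections and are characterized by finitely many forbidden projections. We deduce that they are locally testable: a constant number of queries rejects any function with probability proportional to its distance from the class.

The proofs apply to every projection-closed class that omits some AND and some OR, and we show that no other nontrivial projection-closed class has such a test. Each of these classes can also be learned exactly, in randomized polynomial time, with an asymptotically optimal number of membership queries. For polynomials of degree $d$ this number is $\Theta(n^d)$, whatever the modulus.

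## 1 Introduction

Polynomials over $\mathbb Z_m$ are among the simplest models of computation in which composite moduli resist analysis. Such a polynomial accepts a Boolean input if its value lies in a designated subset of the ring [6]. In constant degree, the model has the same power as programs over finite nilpotent groups [7, 22].

When the values of a polynomial are visible, low degree is a local matter. It means that derivatives of a fixed order vanish, and low-degree tests rest on this linear condition [1, 5]. An accepting set hides the values. The functions so computed are in general not closed under addition, and one function may have many unrelated representations. It is therefore unclear why representations of the small restrictions of a function should fit together. To our knowledge, it was not known whether a function of degree greater than $2$ over $\mathbb Z_6$ has a projection on a bounded number of variables that witnesses this.

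Chattopadhyay, Gavaldà, Hansen and Thérien [12] proposed studying the structure of these functions through algorithms that query them. They learned the polynomials in which each variable occurs a bounded number of times, by exploiting a bounded "magic set" of variables on which a polynomial attains its whole range. We iterate the construction of magic sets and pass to a limit. This gives a local-to-global principle that needs no bound on occurrences.

**Our Results** A *projection* of a function is obtained by replacing each variable with a constant or a literal. Call a class *closed* if it contains all projections of its members. Call a closed class *AND/OR-free* if, for some $j$, it contains neither $\mathrm{AND}_j$ nor $\mathrm{OR}_j$. Examples are the functions of degree $d$ over a fixed finite ring, the functions computed by programs over a fixed nilpotent group, and all closed subclasses of these. We prove three theorems.

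1. *A minor theorem* (Theorem 9 and Corollary 10). In any infinite sequence from an AND/OR-free class, some function is a projection of a later one. Every such class is defined by finitely many forbidden projections.
2. *A characterization of local testability* (Theorems 13 and 14). A *strong local test* makes a constant number of queries, always accepts members of the class, and rejects other functions with probability at least a constant times their distance from it. A closed class, other than the class of all functions, has a strong local test if and only if it is AND/OR-free.
3. *The query complexity of exact learning* (Theorem 16). For every closed class containing a nonconstant function, the randomized membership query complexity is one of
$$\Theta(\log n),\ \Theta(n),\ \Theta(n^2),\ \Theta(n^3),\ \dots,\quad\text{or}\quad \Theta(2^n).$$
In all cases but the last, it is attained in polynomial time.

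The constants depend on the class and come from compactness, so we have no explicit bounds on them. Our learner is randomized and outputs a circuit. The learner of [12] is deterministic, outputs a polynomial, and also handles slowly growing degree.

**Overview of Our Techniques** In an AND/OR-free class, the value of a function at one vertex of a large enough cube is determined by its values at the other vertices. We call this *rigidity*. From a sequence of rigid functions we extract a limit with infinitely many variables. Switching on variables "at infinity" defines a group of transformations of the limit. Its centre yields a finite abelian group, and dividing by that group lowers the dimension in which rigidity holds. The minor theorem follows by induction on this dimension.

For testing, we must glue members of the class that are given on many hyperplanes and agree on the overlaps. For linear codes one does this by comparing coefficients, which are not available here. Instead, the minor theorem shows that any obstruction to gluing involves boundedly many variables. One of the hyperplanes then contains the whole obstruction, and the function on that hyperplane resolves it.

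**Relations to Existing Work** Polynomials on the Boolean cube are known to be testable when queries return their values, over $\mathbb F_2$ [1, 10], over all fields [5], and over abelian groups [2]. These classes are linear, as are those of Kaufman and Sudan [20]. We use the query distribution of Bafna, Srinivasan and Sudan [5], and their adaptation of the induction in [10]. The use of a slice in Corollary 5 is also suggested by their local decoder. Strong local tests are a case of proximity-oblivious tests [14].

The closest nonlinear result is that of Bhattacharyya, Fischer, Hatami, Hatami and Lovett [9]. They show that being a fixed function of a bounded number of low-degree polynomials on $\mathbb F_p^n$ is locally characterized and testable. Their proof uses affine invariance and a single prime. Our theorems contain the Boolean-valued case with $p=2$, and use neither assumption.

Projections were studied as "minors" by Pippenger [23]. Blatter, Draisma and Rupniewski [11] proved that tensors of fixed order over a finite field are well-quasi-ordered under linear maps. We have no field and allow only substitution of literals and constants, but our passage from $f$ to $f_W$ resembles their shift operation. The group of Section 3 adapts Ellis's enveloping semigroup and the structure groups of nilspace theory [4, 19]; see also [8] for the link between recurrence along finite cubes and nilpotence. We prove the facts we need about it directly.

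For learning, degree one was settled in [13]. Polynomial query complexity for projection-closed classes was characterized combinatorially in [17], without a bound on running time.

## 2 Preliminaries

### 2.1 Polynomials and Projections

Let $V$ be a finite or countable set of variables. A *point* is a finite subset of $V$, identified with its characteristic vector. A *function* maps points to a finite alphabet $\Sigma$. It is *finite* if $V$ is finite.

An *$r$-cube* is a map $c$ from $V$ to
$$\Lambda_r=\{0,1,z_1,\neg z_1,\dots,z_r,\neg z_r\}$$
whose *support* $\{i: c_i\ne0\}$ is finite. It *avoids* a set $W$ if its support is disjoint from $W$. Substituting $\omega\in\{0,1\}^r$ for $z$ gives a point $c(\omega)$. The function $g\circ c$ on $\{0,1\}^r$ is an *$r$-ary projection* of $g$. Renaming variables and adding dummy variables do not change the set of projections.

Classes consist of finite functions, and are nonempty and Boolean unless stated otherwise. We write $\mathcal C_n$ for the $n$-ary members of $\mathcal C$, and $\operatorname{dist}$ for relative Hamming distance. A closed class that is not AND/OR-free contains every AND or every OR.

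For finite $W\subseteq V$, define a function $g_W$ on the variables $V\setminus W$ by
$$g_W(y)=\big(g(u\cup y)\big)_{u\subseteq W}.$$
Note that $g_{W'}=(g_W)_{W'\setminus W}$ when $W\subseteq W'$.

A function from $\{0,1\}^r$ to an abelian group has a unique multilinear expansion. Its degree is at most $s$ if and only if all its $(s+1)$-ary projections have degree at most $s$.

For a finite commutative ring $\mathcal R$ with unit, let $\mathcal F_{\mathcal R,d}$ be the class of functions $x\mapsto[P(x)\in A]$, where $P$ has degree at most $d$ over $\mathcal R$ and $A\subseteq\mathcal R$. This class is closed.

**Theorem 1 (Péladeau and Thérien [22]; see [12, Theorem 1]).** *Every value that a polynomial of degree at most $d$ over $\mathcal R$ takes on the Boolean cube is taken at a point whose weight is bounded in terms of $\mathcal R$ and $d$.*

A polynomial computing $\mathrm{AND}_j$ or its negation takes some value only at $1^j$. Hence $\mathcal F_{\mathcal R,d}$ is AND/OR-free.

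### 2.2 Structural Properties of Rigid Functions

A set of functions is *$k$-rigid*, for $k\ge1$, if no two $k$-ary projections of its members differ at exactly one vertex. A function $g$ is $k$-rigid if $\{g\}$ is. A tuple of $k$-rigid functions on the same variables is $k$-rigid. If $g$ is $k$-rigid, so are $g_W$ and all projections of $g$. A $1$-rigid function is constant.

**Lemma 2.** *Every AND/OR-free class is $k$-rigid for some $k$.*

*Proof.* Let the class omit $\mathrm{AND}_j$ and $\mathrm{OR}_j$. By the finite unions theorem [15], there is a $k$ such that every 2-colouring of the nonempty subsets of $[k]$ admits disjoint nonempty sets $T_1,\dots,T_j$ whose nonempty unions all have one colour.

Suppose two $k$-ary members $g,g'$ differ at just one point. After negating variables, that point is $\emptyset$. Colour by $g$, substitute $z_i$ for the variables in $T_i$, and set the other variables to $0$. The resulting projections of $g$ and $g'$ equal the same constant away from $0^j$, and differ at $0^j$. So one of them is $\mathrm{OR}_j$ or $\mathrm{AND}_j(\neg z_1,\dots,\neg z_j)$, a contradiction. □

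The Ramsey argument behind Theorem 1 needs only rigidity.

**Lemma 3.** *For all $k$ and $\Sigma$ there are $M,t\ge1$ with the following property. If $\psi$ is a $k$-rigid function into $\Sigma$ and the point $x$ omits at least $t$ variables, then $\psi(x\cup S)=\psi(x)$ for some set $S$ of exactly $M$ variables outside $x$.*

*Proof.* Put $M=(|\Sigma|^k)!$. For large $t$, Ramsey's theorem gives a set $T$ of $M+k$ variables outside $x$ and a function $\sigma$ such that $\psi(x\cup S)=\sigma(|S|)$ for all $S\subseteq T$.

For $0\le i\le M$, the map $\omega\mapsto\sigma(i+|\omega|)$ is a $k$-ary projection of $\psi$. Let $v_i=(\sigma(i),\dots,\sigma(i+k-1))$. Rigidity at the top and bottom vertices shows that, for $i,j\le M$, we have $v_i=v_j$ if and only if $v_{i+1}=v_{j+1}$. So $v_0,\dots,v_M$ is purely periodic, with a period at most $|\Sigma|^k$. This period divides $M$, and thus $\sigma(M)=\sigma(0)$. □

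**Corollary 4.** *For all $k,\Sigma,r$ there is a $t$ such that every $r$-ary projection of a $k$-rigid function $g:\{0,1\}^n\to\Sigma$ is given by a cube with support of size less than $t$. From any cube giving that projection, such a cube can be found with $O(\log n)$ queries to $g$.*

*Proof.* Take $t$ from Lemma 3 for the alphabet $\Sigma^{2^r}$. If the support of $c$ has at least $t$ elements, split it into $t$ nearly equal parts. For $x\subseteq[t]$, let $c^x$ be $c$ with the parts indexed by $x$ set to $0$.

The function $x\mapsto g\circ c^x$ is a tuple of projections of $g$, so it is $k$-rigid. Hence $g\circ c^x=g\circ c$ for some $x\neq\emptyset$. Finding $x$ takes $O(1)$ queries and removes at least a $1/(2t)$ fraction of the support. Repeat. □

**Corollary 5.** *For all $k,\Sigma,r$ there is a $\delta>0$ with the following property. If $\varphi$ is an $r$-ary projection of a $k$-rigid function $g:\{0,1\}^n\to\Sigma$, then $g\circ c=\varphi$ for at least a $\delta$ fraction of all $c\in\Lambda_r^n$. In particular, for every $k$-rigid class there is a $\delta_0>0$ such that distinct members of equal arity are at distance at least $\delta_0$.*

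*Proof.* Let $\varphi=g\circ c^*$ and $\lambda=|\Lambda_r|$. Take $M,t$ from Lemma 3 for $\Sigma^{2^r}$, and let $N\ge t$ be a multiple of $M$. For each $i\in[n]$, choose $b_i\in[\lambda N]$ and $\mu_i\in\Lambda_r\setminus\{c^*_i\}$ uniformly and independently. For $x\subseteq[\lambda N]$, put $c^x_i=\mu_i$ if $b_i\in x$, and $c^x_i=c^*_i$ otherwise.

For every outcome of these choices, $x\mapsto g\circ c^x$ is a tuple of projections of $g$, with value $\varphi$ at $\emptyset$. Repeated use of Lemma 3 gives an $x$ of size exactly $(\lambda-1)N$ with $g\circ c^x=\varphi$. On the other hand, for each fixed $x$ of this size, $c^x$ is uniform in $\Lambda_r^n$. A union bound gives the claim with $\delta=2^{-\lambda N}$.

For the last assertion, take $r=0$ and apply the claim to a pair $(g,g')$ of members. □

## 3 Well-Quasi-Ordering by Projections

### 3.1 Magic Chains and Limits

Fix $k$ and $\Sigma$, and regard finite functions as functions on the variables $\mathbb N$ by adding dummies. A *magic chain of length $j$* for $g$ is a sequence $\emptyset=W_0\subset\dots\subset W_j$, with $|W_i|=n_i$, such that for $i<j$:

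> every projection of $g_{W_i}$ of arity at most $i$ is given by a cube supported in $W_{i+1}\setminus W_i$.

The sizes $0=n_0<n_1<\cdots$ are fixed in terms of $k$ and $\Sigma$ alone. We take $n_{i+1}-n_i$ large enough to hold one support from Corollary 4 for each possible projection. Then every finite $k$-rigid function has magic chains of all lengths.

**Lemma 6.** *Let $g_1,g_2,\dots$ be finite $k$-rigid functions into $\Sigma$, and suppose $[n_0],\dots,[n_j]$ is a magic chain for $g_j$. There are a subsequence and a $k$-rigid function $f$ on the variables $\mathbb N$ with the following property. For every finite $W$ and every $r$, the functions $(g_j)_W$ and $f_W$ have the same $r$-ary projections for all large $j$ in the subsequence.*

*Proof.* Pass to a subsequence converging pointwise to some $f$. There are finitely many $r$-ary projections of $f_W$, and each is witnessed by finitely many values of $f$. So they all occur in $(g_j)_W$ for large $j$.

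Conversely, choose $i\ge r$ with $W\subseteq[n_i]$. Let $j>i$ be so large that $g_j$ agrees with $f$ on all subsets of $[n_{i+1}]$. Given an $r$-cube avoiding $W$, replace its part outside $[n_i]$ by a cube in $[n_{i+1}]\setminus[n_i]$ that gives the same projection of $(g_j)_{[n_i]}$. The projection of $(g_j)_W$ is unchanged, and the new cube gives the same projection of $f_W$.

The case $W=\emptyset$, $r=k$ shows that $f$ is $k$-rigid. □

### 3.2 Idea of the Proof

Suppose $f(x)=[L(x)=0]$, where $L$ is a linear form modulo $6$ with infinitely many coefficients equal to $1$. By switching on distant variables, we can add any constant to $L$. For large $W$, the value $f_W(y)$ reveals $L(y)$. Thus $\mathbb Z_6$ acts on the values of $f_W$, and the quotient is trivial.

We now recover such an action for an arbitrary rigid function, with no polynomial at hand. In general, the quotient will be rigid in one dimension less.

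### 3.3 Properties of Rigid Functions of Infinitely Many Variables

Fix $s\ge1$ and an $(s+1)$-rigid function $f$ on the variables $\mathbb N$. Let $X$ be the set of functions on these variables all of whose projections are projections of $f$. Both $X$ and $X^X$ are compact under pointwise convergence.

For a point $y$, define $\tau_y\in X^X$ by $(\tau_yg)(x)=g(x\cup y)$. For an $r$-cube $c$, let $\tau_c=(\tau_{c(\omega)})_{\omega\in\{0,1\}^r}$. Put
$$E_r=\bigcap_{n}\ \overline{\{\tau_c : c\text{ is an $r$-cube avoiding }[n]\}}.$$
Thus $\alpha\in E_r$ means the following. For every $n$ and any finitely many pairs $(g,x)$, some cube $c$ avoiding $[n]$ *simulates* $\alpha$ on those pairs:
$$(\alpha_\omega g)(x)=g(x\cup c(\omega))\quad\text{for all }\omega.$$
Three facts are immediate from this description.

- **(E1)** Every projection of $\omega\mapsto\alpha_\omega$, for $\alpha\in E_r$, lies in the corresponding $E_{r'}$. In particular, each $\alpha_\omega$ lies in $E_0$.
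- **(E2)** If $\alpha\in E_0$, then $E_r$ contains the tuple $\alpha^{z_i}$ that equals $\alpha$ where $\omega_i=1$ and the identity elsewhere.
- **(E3)** If $\alpha\in E_r$, $g\in X$, and the $r$-cube $c$ avoids $W$, then $\omega\mapsto(\alpha_\omega g)_W(c(\omega))$ is a projection of $g_W$.

**Lemma 7.** *Each $E_r$ is a group under coordinatewise composition.*

*Proof.* The zero cube gives the identity. To simulate $\alpha\alpha'$ on pairs $(g,x)$, first choose $c$ simulating $\alpha$ on the pairs $(\alpha'_\omega g,x)$. Then choose $c'$, avoiding the support of $c$, that simulates $\alpha'$ on the pairs $(g,x\cup c(\omega))$. The union of $c$ and $c'$ simulates $\alpha\alpha'$. So $E_r$ is a monoid.

Let $\alpha\in E_0$ be idempotent. By (E2) and (E3),
$$\omega\mapsto(\alpha^{\omega_1}\cdots\alpha^{\omega_{s+1}}g)(x)$$
is a projection of $f$ for all $g\in X$ and all $x$. It equals $g(x)$ at the origin and $(\alpha g)(x)$ elsewhere. The constant $(\alpha g)(x)$ is also a projection of $f$, so rigidity gives $\alpha g=g$. By (E1), the identity is the only idempotent of $E_r$.

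The Ellis–Numakura lemma says that a nonempty compact Hausdorff semigroup with continuous right multiplications contains an idempotent [18, Theorem 2.5]. It applies to $E_r\alpha$ for each $\alpha\in E_r$. So every element of $E_r$ has a left inverse, and $E_r$ is a group. □

**Proposition 8.** *There are a finite set $W$ and a finite abelian group $G$, acting freely on the set of values of $F=f_W$, such that:*

1. *If $\varphi$ is an $r$-ary projection of $F$ and $Q:\{0,1\}^r\to G$ has degree at most $s$, then $Q\cdot\varphi:\omega\mapsto Q(\omega)\cdot\varphi(\omega)$ is a projection of $F$.*
2. *The function $F/G$, which maps $y$ to the orbit of $F(y)$, is $s$-rigid.*

*Proof.* Write $\mathbf 1=1^s$. We use the following observation twice.

> $(*)$ Let two projections of $f$ in variables $(\omega,u)$, with $\omega\in\{0,1\}^s$, agree whenever $\omega\ne\mathbf 1$. If they agree at one point $(\mathbf 1,u)$, they are equal.

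Indeed, $(s+1)$-rigidity carries agreement at $(\mathbf 1,u)$ to $(\mathbf 1,u')$ for every neighbour $u'$ of $u$.

*The group.* For $h\in E_0$, let $\hat h$ be the tuple indexed by $\{0,1\}^s$ that equals $h$ at $\mathbf 1$ and the identity elsewhere. Let $Z=\{h\in E_0:\hat h\in E_s\}$, a subgroup of $E_0$.

Take $h\in Z$ and $\alpha\in E_0$, and regard $\hat h$ as an element of $E_{s+1}$ independent of $z_{s+1}$. Its commutator with $\alpha^{z_{s+1}}$ equals $[h,\alpha]$ at the top vertex and the identity elsewhere. By (E3) and rigidity, $[h,\alpha]$ fixes every $g\in X$. So $Z$ is central in $E_0$.

Let $G$ be the quotient of $Z$ by the subgroup fixing $f$. Then $hf$ is well defined for $h\in G$. By (E3), the map $(\omega,u)\mapsto(\hat h_\omega f)(u\cup y)$, for $u\subseteq W$ and $y$ disjoint from $W$, is a projection of $f$. Hence $(*)$ gives:

> $(**)$ If $f_W(y)=f_W(y')$ and $h,h'\in G$, then $(hf)_W(y)$ and $(h'f)_W(y')$ either are equal or differ in every coordinate.

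Take $y=y'=\emptyset$ and let $W$ grow. We see that for $h\ne h'$, the functions $hf$ and $h'f$ differ at every point. In particular, $|G|\le|\Sigma|$.

*The action.* We claim that for $W=[n]$ with $n$ large, the formula
$$h\cdot f_W(y)=(hf)_W(y)$$
is well defined. If not, there are $h\in G$ and, for infinitely many $n$, points $y_n,y'_n$ disjoint from $[n]$ on which $f_{[n]}$ agrees and $(hf)_{[n]}$ does not. By $(**)$, we have $(hf)(y_n)\ne(hf)(y'_n)$.

Let $(\alpha,\alpha')\in E_0^2$ be a cluster point of $(\tau_{y_n},\tau_{y'_n})$. Then $\alpha f=\alpha'f$, while $\alpha hf$ and $\alpha'hf$ differ at $\emptyset$. This contradicts the centrality of $Z$, and proves the claim.

The right side of the formula is a value of $f_W$ by (E3). To check the action law, lift $h$ to $Z$ and simulate it by a distant point $y'$ on the pairs $(f,u\cup y)$ and $(h'f,u\cup y)$, for $u\subseteq W$. Then
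$$h'\cdot(h\cdot f_W(y))=h'\cdot f_W(y\cup y')=(h'f)_W(y\cup y')=(hh'f)_W(y).$$
The action is free because distinct functions $hf$ differ everywhere.

*Property 1.* Lift the coefficients of $Q$ to $Z$. Each monomial of the lift is a projection of some $\hat h$, so the lift belongs to $E_r$. Now apply (E3).

*Property 2.* Suppose it fails for infinitely many $W=[n]$. For these $n$, there are $s$-cubes $c_n,c'_n$ avoiding $[n]$ such that $f_{[n]}\circ c_n$ and $f_{[n]}\circ c'_n$ lie in different orbits at exactly one vertex. Negating coordinates, we may take that vertex to be $\mathbf 1$. Every function $\{0,1\}^s\to G$ has degree at most $s$. So by Property 1 we may choose $c_n'$ so that the two projections are equal away from $\mathbf 1$.

Let $(\alpha,\alpha')\in E_s^2$ be a cluster point of $(\tau_{c_n},\tau_{c'_n})$, and put $\gamma=(\alpha')^{-1}\alpha$. Then $\gamma_\omega f=f$ for $\omega\ne\mathbf 1$.

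For $i=1,\dots,s$ in turn, replace $\gamma$ by $\gamma\,(\gamma|_{z_i=0})^{-1}$, where $\gamma|_{z_i=0}\in E_s$ is independent of $z_i$. All entries of the second factor fix $f$, so no $\gamma_\omega f$ changes. Step $i$ makes $\gamma$ the identity on the face $z_i=0$ and keeps it so on the earlier faces. At the end, $\gamma=\hat h$ for some $h\in Z$. Therefore $\alpha_{\mathbf 1}f=\alpha'_{\mathbf 1}hf$.

Evaluating at $\emptyset$, we find an $n$ in our sequence with $f(c_n(\mathbf 1))=(hf)(c'_n(\mathbf 1))$. Consider $f_{[n]}\circ c_n$ and $\hat h\cdot(f_{[n]}\circ c'_n)$ as projections of $f$ in variables $(\omega,u)$. They agree for $\omega\ne\mathbf 1$ and at $(\mathbf 1,\emptyset)$, so they are equal by $(*)$. Thus the two values at $\mathbf 1$ lie in one orbit, a contradiction. □

### 3.4 The Minor Theorem

**Theorem 9.** *Fix $k$ and a finite alphabet $\Sigma$. For every infinite sequence $g_1,g_2,\dots$ of finite $k$-rigid functions into $\Sigma$, there are $i<j$ such that $g_i$ is a projection of $g_j$.*

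*Proof.* We induct on $k$, for all alphabets at once. For $k=1$ the functions are constant, and the claim is clear.

Let $k=s+1$. Choose magic chains, rename variables, and pass to the subsequence and limit $f$ of Lemma 6. Take $W,G,F$ from Proposition 8, and put $F_j=(g_j)_W$. After discarding finitely many terms, every $F_j$ has the same projections of arity at most $s+1$ as $F$. So $F_j/G$ is defined and is $s$-rigid.

By the induction hypothesis and Ramsey's theorem, the sequence $F_j/G$ has an infinite subsequence that increases in the projection order. Renumber so that $F_1/G$ is a projection of every $F_j/G$, and regard $F_1$ as a function of $N$ variables. For large $j$, all $N$-ary projections of $F_j$ are projections of $F$. Hence $F$ has a projection $\varphi$ with $\varphi/G=F_1/G$. Since the action is free, $F_1=Q\cdot\varphi$ for a unique $Q:\{0,1\}^N\to G$.

We claim that $Q$ has degree at most $s$. Let $c$ be an $(s+1)$-cube, and let $Q'$ be $Q\circ c$ with its top monomial deleted. Both $F_1\circ c$ and $Q'\cdot(\varphi\circ c)$ are projections of $F$, and they agree away from the top vertex. By rigidity they are equal, and by freeness $Q\circ c=Q'$. This proves the claim.

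By Proposition 8, $F_1$ is a projection of $F$. Hence $g_1$ is a projection of $f$, and so of $g_j$ for all large $j$. □

**Corollary 10.** *(a) Let $\mathcal P$ be a closed class of functions into $\Sigma$, and fix $k$. There is an $r$ such that every finite $k$-rigid function into $\Sigma$ outside $\mathcal P$ has an $r$-ary projection outside $\mathcal P$.*

*(b) Every AND/OR-free class is defined, among all Boolean functions, by finitely many forbidden projections.*

*Proof.* (a) Call a function outside $\mathcal P$ *critical* if all its projections of smaller arity lie in $\mathcal P$. Every function outside $\mathcal P$ has a critical projection. An infinite sequence of $k$-rigid critical functions of increasing arity would contradict Theorem 9, so their arity is bounded.

(b) Let the class be $k$-rigid. A function outside it either has a $k$-ary projection outside it or is itself $k$-rigid. In the second case, apply (a). □

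## 4 Testing with a Constant Number of Queries

In Sections 4.1 and 4.2, $\mathcal C$ is an AND/OR-free class, $k$ is given by Lemma 2, and $\delta_0$ by Corollary 5.

### 4.1 Gluing along Hyperplanes

A *hyperplane* is a set $H=\{x\in\{0,1\}^n: x_a\oplus x_b=\xi\}$, where $a\ne b$ and $\xi\in\{0,1\}$. There are $n(n-1)$ hyperplanes. Deleting $x_b$ identifies $H$ with $\{0,1\}^{n-1}$, so we may ask whether a function on $H$ belongs to $\mathcal C$.

A *fan* is a list of hyperplanes $H_i$ whose pairs $\{a_i,b_i\}$ are distinct, and either are pairwise disjoint or all have the same $a_i$. For uniform $x$, the events $x\in H_i$ are then independent.

**Lemma 11.** *There is an $L_0$ with the following property. Let $H_1,\dots,H_L$ be a fan with $L\ge L_0$, and let $g_i\in\mathcal C$ be functions on $H_i$ that agree on all pairwise intersections. Then some $g\in\mathcal C_n$ extends every $g_i$.*

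*Proof.* Negating some variables $x_{b_i}$, we may assume that $H_i=\{x_{a_i}=x_{b_i}\}$. Fix $\ell$ with $2^{-\ell}<\delta_0$. Let $W$ consist of the variables in the first $\ell$ pairs, and let $a=a_1$. Let $D\subseteq\{0,1\}^W$ be the set of assignments satisfying at least one of the first $\ell$ equations. Up to renaming, there are just two possibilities for $(W,a,D)$.

For $w\in\{0,1\}^W$, write $y\oplus w_a$ for the vector $y$ with $w_a$ added to every coordinate. Call $\Psi:\{0,1\}^N\to\{0,1\}^D$ *extendible* if some $g\in\mathcal C$ satisfies
$$g(w,\,y\oplus w_a)=\Psi(y)_w\qquad\text{for all }w\in D\text{ and all }y.$$

For an $r$-cube $c$, define a substitution $\tilde c(w,x')=(w,x)$ by letting $x_i$ be $w_a$, $\neg w_a$, $x'_j$ or $\neg x'_j$ according as $c_i$ is $0$, $1$, $z_j$ or $\neg z_j$. Then
$$\tilde c(w,\,\omega\oplus w_a)=(w,\,c(\omega)\oplus w_a).$$
So if $g$ witnesses that $\Psi$ is extendible, then $g\circ\tilde c$ does the same for $\Psi\circ c$. The extendible functions therefore form a closed class.

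Define $\Phi$ on the variables outside $W$ by $\Phi(y)_w=g_i(w,y\oplus w_a)$, where $i\le\ell$ indexes any equation satisfied by $w$. This is well defined by the agreement hypothesis. Each coordinate of $\Phi$ lies in $\mathcal C$, so $\Phi$ is $k$-rigid.

Suppose $\Phi$ is not extendible. By Corollaries 10(a) and 4, there is a cube $c$, with support of size less than a constant $t$, such that $\Phi\circ c$ is not extendible. The constant $t$ depends only on $\mathcal C$. Put $L_0=\ell+t$.

Each variable outside $W$ belongs to at most one pair. So $c$ avoids $\{a_i,b_i\}$ for some $i>\ell$. Then $\tilde c$ sets both $x_{a_i}$ and $x_{b_i}$ to $w_a$, and its image lies in $H_i$. Since $g_i$ agrees with $g_1,\dots,g_\ell$, the function $g_i\circ\tilde c$ witnesses that $\Phi\circ c$ is extendible. This is a contradiction.

Hence some $g\in\mathcal C_n$ extends $g_1,\dots,g_\ell$. For $i>\ell$, the functions $g|_{H_i}$ and $g_i$ agree on $H_i\cap(H_1\cup\dots\cup H_\ell)$. Their distance is at most $2^{-\ell}<\delta_0$, so they are equal. □

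### 4.2 The Testing Algorithm

> **Algorithm 1: Test$_{\mathcal C,K}(f)$**
>
> **Input:** Query access to $f:\{0,1\}^n\to\{0,1\}$.
>
> 1. While more than $K$ variables remain, restrict to a uniformly random hyperplane of the current cube.
> 2. Query $f$ at all points of the remaining cube.
> 3. Accept if and only if the resulting function belongs to $\mathcal C$.

The test is nonadaptive, makes at most $2^K$ queries, and accepts every member of $\mathcal C$. Let $\operatorname{rej}_K(f)$ be its probability of rejection. Since $\mathcal C$ is closed, $\operatorname{rej}_K(f)$ is nondecreasing in $K$.

**Lemma 12.** *There is an $\varepsilon_0>0$ such that, if $\varepsilon=\operatorname{dist}(f,\mathcal C)\le\varepsilon_0$, then $\operatorname{rej}_{K}(f)\ge\varepsilon/2$ for all $K\geq k+1$.*

*Proof.* We may assume $K=k+1$ and $n\ge K$. Step 1 merges the variables into $K$ blocks, which we label $B_1,\dots,B_K$ in random order.

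A partition with block sizes $m_1,\dots,m_K$ occurs with probability proportional to $\prod_i m_i!$. This follows by induction on $n$, conditioning on the first pair merged, since
$$\sum_j\binom{m_j}{2}(m_j-1)!\prod_{i\ne j}m_i!=\frac{n-K}{2}\prod_i m_i!.$$

Consider a second experiment. Choose $(p_1,\dots,p_K)$ uniformly from the probability simplex, and put each variable in $B_j$ independently with probability $p_j$. A labelled partition now has probability $(K-1)!\prod_i m_i!/(n+K-1)!$. So the first distribution is the second conditioned on all blocks being nonempty. This event has probability
$$\binom{n-1}{K-1}\Big/\binom{n+K-1}{K-1}\ge4^{-K}.$$

A uniform point $x$ of the final cube is uniform in $\{0,1\}^n$ and independent of the blocks. For $J\subseteq[k]$, let $x^J$ be $x$ with the blocks $B_j$, $j\in J$, flipped. Let $S$ be the set on which $f$ differs from a nearest member of $\mathcal C$. If $x$ is the only point $x^J$ in $S$, the test rejects by $k$-rigidity.

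We use the small-set expansion theorem [21, Chapter 9]. If $S$ has density $\varepsilon$, and $y$ is obtained from a uniform $x$ by flipping each bit independently with probability $p$, then $\Pr[x,y\in S]\le\varepsilon^{2/(1+|1-2p|)}$. With $p_J=\sum_{j\in J}p_j$, we obtain
$$\operatorname{rej}_K(f)\ge\varepsilon-4^K\sum_{\emptyset\ne J\subseteq[k]}\mathbb E\big[\varepsilon^{2/(1+|1-2p_J|)}\big].$$
Almost surely $0<p_J<1$, because $J$ omits the last block. By dominated convergence, the sum is $o(\varepsilon)$ as $\varepsilon\to0$. It does not depend on $n$, so the lemma follows. □

**Theorem 13.** *For every AND/OR-free class $\mathcal C$ there are $K$ and $\eta>0$ such that $\operatorname{rej}_K(f)\ge\eta\operatorname{dist}(f,\mathcal C)$ for every Boolean function $f$.*

*Proof.* Put
$$\theta=\tfrac14\min(\varepsilon_0,\delta_0),\quad L=\max(L_0,\lceil8/\varepsilon_0\rceil),\quad N=4L^2,\quad K=\max(k+1,2N).$$
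Call a hyperplane $H$ *close* if $\operatorname{dist}(f|_H,\mathcal C)<\theta$. We first show that if more than $N$ hyperplanes are close, then $\operatorname{dist}(f,\mathcal C)\le\varepsilon_0$.

The pairs of these hyperplanes form a graph with more than $2L^2$ edges. It contains a matching or a star with $L$ edges. So there is a fan $H_1,\dots,H_L$ of close hyperplanes. Let $g_i\in\mathcal C$ be nearest to $f$ on $H_i$. On $H_i\cap H_j$, the distance between $g_i$ and $g_j$ is less than $4\theta\le\delta_0$, so they agree there. Lemma 11 gives a common extension $g\in\mathcal C_n$.

Let $\nu(x)$ count the $H_i$ containing $x$. Chebyshev's inequality gives $\Pr[\nu<L/4]\le4/L$. Also $\mathbb E[\nu\cdot1_{f\ne g}]\le L\theta/2$. Therefore
$$\operatorname{dist}(f,g)\le2\theta+4/L\le\varepsilon_0.$$

Next we prove, by induction on $n\ge K$, that $\operatorname{dist}(f,\mathcal C)\ge\theta$ implies
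$$\operatorname{rej}_K(f)\ge\frac\theta2\prod_{j=K+1}^n\Big(1-\frac N{j(j-1)}\Big).$$
For $n=K$, the test always rejects. Let $n>K$. If more than $N$ hyperplanes are close, then Lemma 12 applies and gives $\operatorname{rej}_K(f)\ge\theta/2$. Otherwise, with probability at least $1-N/(n(n-1))$, the first restriction is still at distance at least $\theta$ from $\mathcal C$. The induction hypothesis applies to it.

The product is at least $1-N/K\ge1/2$. Distances below $\theta$ are covered by Lemma 12, and the test is exact for $n<K$. So $\eta=\theta/4$ works. □

### 4.3 Classes Containing AND or OR

**Theorem 14.** *Let $\mathcal C$ be a closed class other than the class of all Boolean functions. Then $\mathcal C$ has a strong local test, adaptive or not, if and only if it is AND/OR-free.*

*Proof.* Theorem 13 gives one direction. For the other, we may assume, after complementing outputs, that $\mathcal C$ contains every AND. It then contains every function that takes the value $1$ at most once.

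First, $\log|\mathcal C_n|=o(2^n)$. To see this, let $\mathcal C$ omit a function of arity $j$. Then $\mathcal C_n$ shatters no set of the form
$$\Big\{B_0\cup\bigcup_{i\in J}B_i: J\subseteq[j]\Big\},$$
where the $B_i$ are disjoint and $B_1,\dots,B_j$ are nonempty. A family of subsets of $[n]$ containing no such configuration has $o(2^n)$ members [16]. So the VC dimension of $\mathcal C_n$ is $o(2^n)$, and the Sauer–Shelah lemma gives the bound.

Fix $0<\delta<1/2$, and let each value of $f$ be $1$ independently with probability $\delta$. For fixed $g$, Hoeffding's inequality gives
$$\Pr[\operatorname{dist}(f,g)<\delta/2]\le\exp(-\delta^22^{n-1}).$$
By a union bound, $\mathbb E[\operatorname{dist}(f,\mathcal C)]\ge\delta/4$ for large $n$.

A test that always accepts members of $\mathcal C$ must see two distinct points with value $1$ before it rejects. With $q$ queries, this has probability at most $q^2\delta^2$. A strong local test with constant $\eta$ would thus satisfy $\eta\delta/4\le q^2\delta^2$, which fails for small $\delta$. □

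## 5 Extension to Exact Learning

Let $\mathcal C$ be AND/OR-free and $k$-rigid. Consider the functions $f$ on the variables $\mathbb N$ all of whose projections lie in $\mathcal C$. For each of them, let $s(f)<k$ be the least $s\ge0$ such that $f_W$ is $(s+1)$-rigid for some finite $W$. The *exponent* of $\mathcal C$ is $e=\max_f s(f)$.

**Lemma 15.** *(a) If $e\ge1$, then $\log|\mathcal C_n|=\Omega(n^e)$.*

*(b) There is a $j$ such that $g_{W_j}$ is $(e+1)$-rigid for every $g\in\mathcal C$ and every magic chain $W_0,\dots,W_j$ for $g$.*

*Proof.* (a) Take $f$ with $s(f)=e$, and $W$ such that $f_W$ is $(e+1)$-rigid. Proposition 8, applied to $f_W$, gives $W'\supseteq W$ and a group $G$ acting on the values of $f_{W'}$. The group is nontrivial, since otherwise $f_{W'}$ would be $e$-rigid.

Applying polynomials of degree at most $e$ to a constant projection, we get at least $2^{\binom ne}$ distinct $n$-ary projections of $f_{W'}$. Each is a tuple of $2^{|W'|}$ members of $\mathcal C_n$. So $\log|\mathcal C_n|\ge2^{-|W'|}\binom ne$.

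(b) Otherwise, take a counterexample $g_j$ for each $j$, rename variables, and apply Lemma 6. The limit $f$ has all its projections in $\mathcal C$, so some $f_W$ is $(e+1)$-rigid. For large $j$ in the subsequence, $(g_j)_W$ is $(e+1)$-rigid and $W\subseteq[n_j]$. Then $(g_j)_{[n_j]}$ is $(e+1)$-rigid, a contradiction. □

> **Algorithm 2: Learn$_{\mathcal C}(g)$**
>
> **Input:** Membership query access to $g\in\mathcal C_n$.
>
> 1. Let $j$ be as in Lemma 15(b), and set $W_0=\emptyset$.
> 2. For $i=0,\dots,j-1$, evaluate $g_{W_i}$ on a constant number of uniformly random cubes of each dimension at most $i$. Shrink one cube for each projection seen, using Corollary 4. Form $W_{i+1}$ by adding their supports to $W_i$ and padding to size $n_{i+1}$.
> 3. Put $F=g_{W_j}$. List the $(e+1)$-ary projections of $F$ seen on a constant number of uniformly random cubes.
> 4. Query $F$ at all points of weight at most $e$.
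> 5. Output the circuit described below.

**Theorem 16.** *Let $\mathcal C$ be a closed class containing a nonconstant function.*

*If $\mathcal C$ is AND/OR-free with exponent $e$, then $\log|\mathcal C_n|=\Theta(n^e+\log n)$. Algorithm 2 makes $O(n^e+\log n)$ queries, runs in time $\widetilde O(n^{e+1})$, and with probability at least $2/3$ outputs a circuit of size $O(n^e)$ computing the target exactly. The number of queries is optimal up to a constant factor.*

*If $\mathcal C$ is not AND/OR-free, exact learning requires $\Omega(2^n)$ queries.*

*Proof.* By Corollary 5, samples of constant size find all the required projections in steps 2 and 3 with probability at least $2/3$. Assume that they do. Then the $W_i$ form a magic chain, and $F$ is $(e+1)$-rigid. Step 2 uses $O(\log n)$ queries, and step 4 uses $O(n^e)$.

If $e=0$, then $F$ is constant and we are done. Otherwise, the list from step 3 gives a rule that computes $F$ at the top vertex of an $(e+1)$-cube from its values at the other vertices. By induction on the number of sets, the rule determines $F$ on a union of disjoint sets from its values on the unions of at most $e$ of them.

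Split the variables outside $W_j$ into dyadic intervals. On input $x$, level $\ell$ of the circuit computes $F(x\cap U)$ for every union $U$ of at most $e$ intervals of length $2^\ell$. Level $0$ is read from the table of step 4. A union at level $\ell+1$ consists of at most $2e$ intervals of level $\ell$, so its value costs $O(1)$ applications of the rule. The last level gives $F(x\setminus W_j)$, whose coordinate $x\cap W_j$ is $g(x)$. The size of the circuit is $\sum_\ell O(\lceil n/2^\ell\rceil^e)=O(n^e)$. The time bound includes writing down the queries.

For each setting of its random bits, a learner making $q$ queries succeeds on at most $2^q$ targets. So success probability $2/3$ forces $q\ge\log|\mathcal C_n|-1$. Applied to Algorithm 2, this gives the upper bound on $\log|\mathcal C_n|$. The lower bound follows from Lemma 15(a) and the fact that $\mathcal C$ contains all literals. Optimality follows as well.

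Finally, a class that is not AND/OR-free contains all $2^n$ indicators of single points, or all their complements. Identifying one of them takes $\Omega(2^n)$ queries (cf. [3]). □

**Corollary 17.** *Let $\mathcal R$ be a nonzero finite commutative ring with unit, and let $d\ge1$. The class $\mathcal F_{\mathcal R,d}$ is well-quasi-ordered by projections and is defined by finitely many forbidden projections. Its members can be distinguished from functions at distance at least $\varepsilon$ with $O(1/\varepsilon)$ queries and one-sided error. It is exactly learnable with $\Theta(n^d)$ membership queries in randomized time $\widetilde O(n^{d+1})$.*

*Proof.* It remains to check that the exponent is $d$. There are $2^{\Theta(n^d)}$ multilinear polynomials of degree at most $d$. Each computes at most $2^{|\mathcal R|}$ Boolean functions, and each is determined by the $|\mathcal R|$ functions $[P=r]$, $r\in\mathcal R$. So the class has $2^{\Theta(n^d)}$ members of arity $n$. □

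## 6 Future Work

The main question left open is quantitative. How many variables can a minimal forbidden projection for $\mathcal F_{\mathbb Z_m,d}$ have? Our argument does not even give a computable bound. An effective form of Corollary 10(a) would make the query complexity of the test explicit, since that corollary is the only ineffective ingredient in its analysis.

Our learner uses randomness only to find a bounded number of projections. Explicit hitting sets of size $O_{m,d}(n^{O(d)})$ for the events in Corollary 5 would give a deterministic learner whose exponent does not depend on the modulus.

Finally, Theorem 14 concerns tests whose rejection probability is linear in the distance. A class containing AND may still have a constant-query test for each fixed distance. It would be interesting to determine which closed classes do.

## References

1. N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron. Testing Reed–Muller codes. *IEEE Trans. Inform. Theory*, 51(11), 2005.
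2. P. Amireddy, S. Srinivasan, and M. Sudan. Low-degree testing over grids. In *RANDOM*, 2023.
3. D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.
4. O. Antolín Camarena and B. Szegedy. Nilspaces, nilmanifolds and their morphisms. arXiv:1009.3825.
5. M. Bafna, S. Srinivasan, and M. Sudan. Local decoding and testing of polynomials over grids. arXiv:1709.06036.
6. D. A. M. Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Comput. Complexity*, 4:367–382, 1994.
7. D. A. M. Barrington, H. Straubing, and D. Thérien. Non-uniform automata over groups. *Inform. and Comput.*, 89(2):109–132, 1990.
8. V. Bergelson and A. Leibman. IP$_r^*$-recurrence and nilsystems. arXiv:1604.02489.
9. A. Bhattacharyya, E. Fischer, H. Hatami, P. Hatami, and S. Lovett. Every locally characterized affine-invariant property is testable. In *STOC*, 2013.
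10. A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed–Muller codes. In *FOCS*, 2010.
11. A. Blatter, J. Draisma, and F. Rupniewski. A tensor restriction theorem over finite fields. arXiv:2211.12319.
12. A. Chattopadhyay, R. Gavaldà, K. A. Hansen, and D. Thérien. Learning read-constant polynomials of constant degree modulo composites. *Theory Comput. Syst.*, 55, 2014.
13. R. Gavaldà and D. Thérien. An algebraic perspective on Boolean function learning. In *ALT*, pages 201–215, 2009.
14. O. Goldreich and D. Ron. On proximity-oblivious testing. *SIAM J. Comput.*, 40(2), 2011.
15. R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.
16. D. S. Gunderson, V. Rödl, and A. Sidorenko. Extremal problems for sets forming Boolean algebras and complete partite hypergraphs. *J. Combin. Theory Ser. A*, 88(2), 1999.
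17. L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5), 1996.
18. N. Hindman and D. Strauss. *Algebra in the Stone–Čech Compactification*. De Gruyter, 1998.
19. B. Host, B. Kra, and A. Maass. Nilsequences and a structure theorem for topological dynamical systems. *Adv. Math.*, 224(1), 2010.
20. T. Kaufman and M. Sudan. Algebraic property testing: the role of invariance. In *STOC*, 2008.
21. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
22. P. Péladeau and D. Thérien. Sur les langages reconnus par des groupes nilpotents. *C. R. Acad. Sci. Paris Sér. I*, 306(2):93–95, 1988. Translation in *ECCC*, 8(40), 2001.
23. N. Pippenger. Galois theory for minors of finite functions. *Discrete Math.*, 254, 2002.
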